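# On Learning and Forgetting in Two-layer Nonlinear Classifiers with Label Noise SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Injected label noise moves a wide network out of the lazy regime by shrinking its first layer, and this has been proposed as the reason the noise improves generalization. We determine what the shrinking does to the predictions of a nonlinear classifier. Both layers are trained by constant-step SGD on the cross-entropy, and each label is redrawn whenever it is used. We first prove, at polynomial width, that every neuron decreases its own squared activity, weighted by the label variance of each example. We then find the exact high-dimensional limit of the trained network for even multi-index targets with $d^\kappa$ samples, $\kappa>2$. After $2\theta\eta^{-2}\log d$ steps, it is the projection of the true logit onto the polynomials of *weighted degree* below $\kappa$. Hidden coordinate $l$ has weight $1-\theta\gamma_l$, where the $\gamma_l$ are the eigenvalues of an explicit matrix. Without the noise, every weight stays equal to $1$. Label noise can therefore reduce the sample requirement from an arbitrarily high power of $d$ to $d^{2+\epsilon}$. It can also erase a rule the network has already learned, at arbitrarily large polynomial sample sizes, while the training set stays fitted.

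## 1 Introduction

Noise in training influences which interpolating solution a network selects. Zhang et al. [1] studied this effect in two-layer linear regression. They describe a *Phase I*, in which label noise makes the second layer oscillate and the first layer shrink, and a *Phase II*, in which the small weights align with the target. They leave nonlinear activations and classification open.

In that account, Phase I only prepares a small initialization. Yet a nonlinear network changes its kernel throughout Phase I, and the change need not be useful. This leads to our question:

> *What function does a classifier compute while label noise carries it out of the lazy regime?*

**Our Contributions.** We answer this for two-layer binary classifiers with activations such as softplus, GELU and SiLU.

• *Theoretical analysis.* We describe both the weights and the predictions.

- **Weights.** On any dataset with a nondegenerate kernel, the neurons decouple and follow an explicit flow (Theorem 4.1). The width, inverse step size and number of steps are polynomial in the problem parameters.
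- **Predictions.** On multi-index data, the network converges to an explicit polynomial that changes with training time (Theorem 4.3). We obtain sharp times at which each component is learned or forgotten.

• *Extension.* Reweighting the examples leaves the noiseless limit unchanged, but can switch label noise SGD between learning and forgetting (Section 5).

*In summary*, Phase I selects features. It favors the directions along which the uncertain examples vary least, whether or not those directions predict the label.

## 2 Related Work

**Lazy Regime.** Lazy networks behave as kernel methods [2, 3]. With $d^\kappa$ samples, rotation-invariant kernels learn the projection of the target onto polynomials of degree below $\kappa$ [4]. Anisotropic inputs replace $d$ by an effective dimension [5]. Appendix D uses the low/high frequency splitting and the hypercontractivity method of [4, 6].

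**Rich Regime.** Networks can learn targets with no low-degree correlation by reusing batches or changing the loss [7, 8]. These results need only $d^{1+o(1)}$ samples, but train the layers in separate stages. The first stage in [8] is a power iteration. Label-weighted covariance matrices are a classical tool of spectral estimation [9, 10].

**Label Noise SGD Theories.** Label noise implicitly penalizes the trace of the Hessian [11, 12, 13], including in classification [12]. Our neuron flow is the wide-network form of the limiting flow of [13], and its proof uses the stationary covariance idea of [11]. Generalization gains are known for diagonal networks [13, 14], for a low signal-to-noise model [15], and most recently for matrix sensing [16], without a quantitative time bound. For nonlinear networks, [17] proves global sharpness minimization with a fixed second layer and at most $d$ samples. Comparisons of soft labels with labels sampled *once* favor soft labels [18, 19].

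*In comparison*, we identify the predictor of a nonlinear network along a polynomial-time run in which both layers move. To our knowledge, neither this limit nor the resulting two-sided separation between resampled and soft labels was known.

## 3 Preliminaries

**Basic Notation and Setup.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and $L^2$ norms. The network and the loss are
$$f(x)=\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad \ell(f,p)=\log(1+e^f)-pf .$$
The training set is $(x_i,p_i)_{i\le N}$, where $p_i\in(0,1)$ is the probability of label $1$. Put $v_i=p_i(1-p_i)$ and $y_i=\log\frac{p_i}{1-p_i}$.

For $W=(w_j)_{j\le m}$, define
$$\|W\|_\circ^2=\frac1m\sum_j|w_j|^2,\qquad \Phi(W)_{ij}=\frac{\phi(w_j^\top x_i)}{\sqrt m},\qquad K=\Phi\Phi^\top,\qquad b=\sqrt m\,a .$$
The training logits are $\Phi b$. Let $\mathcal S\subseteq\mathbb R^N$ be the span of the vectors $(\phi(w^\top x_i))_{i\le N}$ over all $w\in\mathbb R^d$.

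**Label Noise SGD.** Each step does the following.

1. Draw an index $i$ with probability $\pi_i$.
2. Draw a fresh label $\tilde y\sim\mathrm{Bernoulli}(p_i)$.
3. Take a gradient step of size $\eta$ on $\ell(f(x_i),\tilde y)$ in both layers.

*Soft-label SGD* uses $\tilde y=p_i$ instead, and has the same expected gradient. When $p_i\in\{\tau,1-\tau\}$, label noise SGD is the label flipping algorithm of [1] with two classes and batch size one. Soft-label SGD is then label smoothing.

Throughout, $a(0)=0$ and
$$m^{-1.5}\le\eta\le m^{-1.01},\qquad h:=\eta m .$$

## 4 Theoretical Analysis: Learning and Forgetting under Label Noise SGD

**Roadmap.** Section 4.1 gives the data model. Section 4.2 describes the weights, and Section 4.3 states the main theorem. Section 4.4 draws its consequences.

### 4.1 Setup and Overview: A Two-Layer Nonlinear Classifier

**Condition 1.** We let $d\to\infty$, with $r$, $\tau$, $\kappa$, $\phi$, $p$ and the law of $z$ fixed.

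- **(A1) Inputs.** $x=Uz+\xi$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. The vector $z$ is symmetric and sub-Gaussian with $\mathbb E zz^\top\succ0$, and $\xi\sim\mathcal N(0,I-UU^\top)$ is independent of $z$.
- **(A2) Labels.** The label probability is an even function $p(z)\in[\tau,1-\tau]$, with $\tau>0$. Its logit is $g(z)$.
- **(A3) Dataset.** There are $n=\lceil d^\kappa\rceil$ independent inputs, where $\kappa>2$ is not an integer. The training set consists of the $N=2n$ pairs $(\pm x_i,p(z_i))$, sampled uniformly.
- **(A4) Activation.** $\phi\in C^2$ satisfies $\phi(u)-\phi(-u)=u$ and $|\phi(u)-u_+|\le C$. Also $|\phi'(u)-\mathbf 1_{u>0}|+|\phi''(u)|\le C/(1+|u|)$.
- **(A5) Initialization and width.** $w_j(0)=\mu_0\omega_j/\sqrt d$ with independent $\omega_j\sim\mathcal N(0,I_d)$. Here $\mu_0=d^{C_\mu}$ and $m=\lceil d^{C_m}\rceil$, where $C_\mu$ and then $C_m$ are sufficiently large constants.

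**Remarks on Condition 1.** A1 includes standard Gaussian inputs and symmetric cluster models. By A2, the reflected points in A3 require no additional labels. Softplus, GELU and SiLU satisfy A4. The exponents in A5 depend only on $\kappa$, $\phi$, and upper bounds for $\|\mathbb Ezz^\top\|$ and the time parameter $\theta$ below.

The dynamics are governed by the matrix
$$\Gamma=\mathbb E\big[v(z)(I_r-zz^\top)\big],\qquad v=p(1-p).$$
We choose hidden coordinates in which $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_r)$.

| Training | Weights | Dependence on $z_l$ |
|---|---|---|
| Soft labels | stay lazy | kernel thresholds at all times |
| Label noise, $\gamma_l>0$ | shrink | needs fewer samples as time passes |
| Label noise, $\gamma_l=0$ | shrink | thresholds do not change |
| Label noise, $\gamma_l<0$ | shrink | needs more samples as time passes |

*Table 1: Overview of the results.*

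### 4.2 Phase I: Neurons Fall Silent on Uncertain Examples

This subsection does not assume Condition 1. Let $\bar W(t)$ solve
$$\dot{\bar w}_j=-\tfrac14\nabla R(\bar w_j),\qquad \bar w_j(0)=w_j(0),\qquad R(w)=\sum_i\pi_iv_i\,\phi(w^\top x_i)^2 .\tag{1}$$
Fix a horizon $T$. Suppose that $\Lambda\ge2$ satisfies the following for all $i$, $j$ and $t\le T$.

- **(H1)** $\phi\in C^2$ and $\nabla R$ is $L$-Lipschitz. Each of $N$, $d$, $T$, $L$, $e^{LT}$, $1/(\pi_iv_i)$, $|x_i|$, $|\phi(0)|$, $\sup|\phi'|$, $\sup|\phi''|$ and $|\bar w_j(t)|$ is at most $\Lambda$.
- **(H2)** $y\in\mathcal S$, and $K(\bar W(t))\succeq\Lambda^{-1}I$ on $\mathcal S$.

**Theorem 4.1 (Neuron-wise dynamics).** There is an absolute constant $C$ with the following property. If $m\ge\Lambda^C$, then with probability at least $1-1/m$, label noise SGD satisfies
$$\|W_k-\bar W(\eta^2k)\|_\circ\le h^{0.1},\qquad |\Phi(W_k)b_k-y|\le h^{0.1}$$
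for all $h^{-2}\le k\le T/\eta^2$.

**Proposition 4.2 (Soft labels stay lazy).** Assume (H1) and (H2) with $T=0$, and let $m\ge\Lambda^C$. With probability at least $1-h^{1/2}$, soft-label SGD satisfies $\|W_k-W_0\|_\circ\le1/m$ for every $k$. On the same event, for every $k\ge h^{-2}$,
$$|\Phi(W_k)b_k-y|\le h^{0.1},\qquad |b_k|^2\le y^\top K(W_0)^{-1}y+h^{0.1}.$$

**Insights from Theorem 4.1.** In the regression model of [1], every example has the same noise variance and the inputs are isotropic. All directions then shrink at one rate. In classification, the variance $v_i$ is largest near the decision boundary, so the flow can depend on the labels. Under Condition 1 it is, up to negligible errors,
$$\bar w_j(t)=e^{-t\hat\Sigma/4}w_j(0),\qquad \hat\Sigma=\sum_i\pi_iv_ix_ix_i^\top .$$
The population version of $\hat\Sigma$ is $\Sigma=\bar vI-U\Gamma U^\top$, where $\bar v=\mathbb Ev$. Relative to the irrelevant directions, hidden direction $l$ is multiplied by $e^{\gamma_lt/4}$.

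**Proof Sketch of Theorem 4.1.** The second layer fits the logits and then oscillates. Over a window of $h^{-2}$ steps, its position and its increments have a cross-correlation fixed by a Lyapunov equation. This makes each window one Euler step for (1). Appendix B gives the proof.

### 4.3 The Predictor: A Moving Polynomial Barrier

For a monomial $z^\beta$, define its weighted degree
$$\deg_\theta\beta=\sum_{l=1}^r\beta_l(1-\theta\gamma_l).$$
Call $\theta\ge0$ *admissible* if $0<1-\theta\gamma_l<\kappa$ for all $l$ and no monomial has weighted degree exactly $\kappa$. The second requirement removes only isolated values from the interval defined by the first.

Let $g_\theta$ be the $L^2$ projection of $g$ onto
$$\mathcal P_\theta=\mathrm{span}\{z^\beta:\deg_\theta\beta<\kappa\}.$$

**Theorem 4.3 (Exact limit of the trained network).** Suppose Condition 1 holds.

1. Let $\theta>0$ be admissible, and let $f$ be the network after $\lfloor2\theta\eta^{-2}\log d\rfloor$ steps of label noise SGD. Then
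$$\mathbb E_x\,|f(x)-g_\theta(z)|\longrightarrow0\quad\text{in probability.}$$
2. For soft-label SGD, $\sup_{k\ge h^{-2}}\mathbb E_x|f_k(x)-g_0(z)|\to0$ in probability.

In both cases, all training logits are fitted up to $o(1)$ with probability tending to one.

Since $\ell$ is $1$-Lipschitz in $f$, the test loss converges to that of the limiting polynomial.

**Proof Sketch of Theorem 4.3.** The noise damps the second layer about $d$ times faster than the first. The network therefore stays near the minimum-norm interpolant for its current kernel. That kernel depends on the training data. However, when $n\gg d^2$, the law of a neuron is within a factor $1+o(1)$ of a data-independent Gaussian law, outside a negligible set (Appendix C). For that law, representing $z^\beta$ costs squared norm of order $d^{\deg_\theta\beta}$, while memorizing it costs order $n$. The interpolant uses the cheaper option (Appendix D).

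### 4.4 Consequences: Delayed Learning and Delayed Forgetting

We begin with label flipping on hard labels.

**Corollary 4.4 (Flipping versus smoothing).** Let $r$ be even and let $z$ be uniform on $\{-\varsigma,\varsigma\}^r$, with $\varsigma\ne1$. Let the clean label be $\mathbf 1[z_1\cdots z_r>0]$, flipped with probability $\tau<1/2$. Put
$$\gamma=\tau(1-\tau)(1-\varsigma^2),\qquad \theta_*=\frac{1-\kappa/r}{\gamma}.$$
For admissible $\theta$, the limits are as follows.

1. Suppose $\varsigma<1$ and $\kappa<r$. Label flipping gives $0$ for $\theta<\theta_*$ and the true logit $g$ for $\theta>\theta_*$. Label smoothing gives $0$ forever.
2. Suppose $\varsigma>1$ and $\kappa>r$. Label flipping gives $g$ for $\theta<\theta_*$ and $0$ for $\theta>\theta_*$. Label smoothing gives $g$ forever.

In both cases there are admissible values on each side of $\theta_*$.

*Proof.* Here $\Gamma=\gamma I$, and $g$ is a multiple of $z_1\cdots z_r$. This monomial is orthogonal to all polynomials of lower degree. Thus $g_\theta=g$ if $r(1-\theta\gamma)<\kappa$, and $g_\theta=0$ otherwise. Finally, $1-\theta_*\gamma=\kappa/r$ lies in $(0,\kappa)$. ∎

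The first case is grokking [20] with an exact transition time. In the second, a network with asymptotically optimal test loss comes to predict probability $1/2$ on fresh inputs, while still fitting its training set.

**Corollary 4.5 (The sign decides).** Suppose $\Gamma=\gamma I$, which always holds when $r=1$. Fix any $\kappa$ allowed by A3.

1. If $\gamma>0$, then $g_\theta\to g$ in $L^2$ as $\theta\uparrow1/\gamma$.
2. If $\gamma=0$, then $g_\theta=g_0$ for all $\theta$.
3. If $\gamma<0$, then $g_\theta$ is the constant $\mathbb Eg$ whenever $\kappa/2<1-\theta\gamma<\kappa$.

*Proof.* The space $\mathcal P_\theta$ consists of the polynomials of degree below $\kappa/(1-\theta\gamma)$. Polynomials are dense in $L^2$ of a sub-Gaussian law, which gives the first claim. The second is immediate. In the third, only affine functions remain, and $g$ is even. ∎

**An isotropic example.** Let $x\sim\mathcal N(0,I_d)$ and $r=2$, so the inputs alone reveal nothing about $U$. For an even $J\ge2$, take
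$$p(z)=\tfrac12+\tfrac14\,\mathbf 1[|z|^2>2]\cos(J\arg z).$$
Angular targets of this kind are standard hard instances for correlational queries [21]. Since $|z|^2/2$ is a standard exponential variable,
$$\Gamma=\tfrac1{32}\,\mathbb E\big[(|z|^2/2-1)_+\big]I=\tfrac1{32e}I .$$
The logit contains only angular frequencies that are odd multiples of $J$. Soft-label SGD therefore has limit $0$ for every $\kappa<J$.

Resampling those same labels achieves any fixed accuracy from $d^{2+\epsilon}$ examples. The exponents of the width and the running time do not depend on $J$.

## 5 Extension: From Label Noise to Reweighting

Suppose we sample with $\pi_i\propto\varpi(p_i)$, where $\varpi$ is a fixed function bounded above and away from zero. For hard labels, this means oversampling one class.

**Proposition 5.1.** Theorem 4.3 holds for this sampling rule, with $v$ replaced by $v\,\varpi(p)/\mathbb E\varpi(p)$ in $\Gamma$.

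In particular, let $r=1$ and $z\sim\mathcal N(0,1)$, and suppose $\mathbb E[z^2\mid p(z)]$ is not almost surely $1$. Then one choice of $\varpi$ gives $\gamma>0$ and another gives $\gamma<0$. The soft-label limit is the same for both.

*Proof.* Appendix B allows general $\pi_i$. Appendix C uses them only through their symmetry, their lower bound and the estimates (C.1). Those estimates remain valid because the normalizing sample mean has error $O_P(n^{-1/2})$.

The variable $\mathbb E[1-z^2\mid p]$ has mean zero and is not identically zero, so it takes both signs. Let $\varpi$ be a large constant where it has the desired sign, and $1$ elsewhere. ∎

## 6 Conclusion and Outlook

We have identified the function a two-layer nonlinear classifier computes as label noise moves it out of the lazy regime. The polynomial barrier of the initial kernel moves at an explicit speed, in a direction set by $\Gamma$.

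The predictor limit requires even targets, reflected data, a large initialization and $\kappa>2$. The exponents in the width are large, and we report no experiments. Our horizon lies within Phase I, so a much longer run might recover what was forgotten. Deciding this, and treating the exact ReLU, remain open.

## Appendix A: Preliminaries

Besides the Azuma and Davis–Kahan inequalities, we use the following standard facts.

**Fact A.1 (Concentration [22]).** For $n\ge d$ i.i.d. vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, the sample second-moment matrix has operator-norm error $O(\sqrt{d/n})$ with probability at least $1-2e^{-d}$. For standard Gaussian $\omega$ and $s\ge1$,
$$\Pr\big(|\omega^\top M\omega-\operatorname{tr}M|>s\|M\|_F\big)\le2e^{-cs}.$$

**Fact A.2 (Hermite expansion).** We have $|u|=\sum_l\sigma_l\mathrm{He}_l(u)/\sqrt{l!}$, where $\sigma_l\ne0$ exactly for even $l$, and $\sum\sigma_l^2=\sum l\sigma_l^2=1$. If $G^{(l)}$ is the degree-$l$ Hermite component of $G$, then $\mathbb E|\nabla G|^2=\sum_l l\|G^{(l)}\|^2$.

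**Fact A.3 (Spherical harmonics [4, 23]).** Let $(Y_{ja})_{a\le B_j}$ be an orthonormal basis of the degree-$j$ harmonics on $S^{d'-1}$. The dimension $B_j$ is nondecreasing in $j$, and $B_j\asymp d'^{\,j}$ for fixed $j$. For independent uniform unit vectors $\bar w,\bar\xi$, the orthonormal polynomials of $Z=\sqrt{d'}\,\bar w^\top\bar\xi$ satisfy
$$Q_j(Z)=B_j^{-1/2}\sum_aY_{ja}(\bar w)Y_{ja}(\bar\xi).$$
Their coefficients converge to those of $\mathrm{He}_j/\sqrt{j!}$. A spherical polynomial $Y$ of degree at most $j$ satisfies $\|Y\|_{L^4}\le3^{j/2}\|Y\|$.

**Fact A.4 (Factorization [24]).** If $SS^*\preceq S_1S_1^*+S_2S_2^*$, then every $Sb$ equals $S_1b_1+S_2b_2$ for some $b_1,b_2$ with $\|b_1\|^2+\|b_2\|^2\le\|b\|^2$.

**Fact A.5 (Rademacher bound).** Let $f_b(x)=\langle b,\Psi(x)\rangle$ for a fixed feature map with $\mathbb E\|\Psi(x)\|^2=O(1)$. Symmetrization and contraction give, simultaneously for all $b$,
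$$\mathbb E_x|f_b|\le\frac1n\sum_i|f_b(x_i)|+O_P(n^{-1/2})\|b\| .$$

## Appendix B: Phase I Dynamics

Put $\varepsilon=m^{-2}$. Then $\eta^2=\varepsilon h^2$ and $m^{-1/2}\le h\le m^{-0.01}$.

Let $P$ be the orthogonal projection onto $\mathcal S$. We regard $N\times N$ matrices as operators on $\mathcal S$. Let $\Phi_j$ be column $j$ of $\Phi$, and let $J_j$ have rows $\phi'(w_j^\top x_i)x_i^\top$. The columns of $J_j$ lie in $\mathcal S$, because they are derivatives of curves in $\mathcal S$. Define
$$H=P\operatorname{diag}(\pi_iv_i)P,\qquad \rho=\Phi b-y,\qquad \zeta=K^{-1}\rho,\qquad V=\rho^\top K^{-1}\rho,$$
$$\alpha=K^{-1}y,\qquad q=b-\Phi^\top(\alpha+\zeta).$$
Then $\Phi q=0$ and $H\succeq\Lambda^{-1}I$.

Let $D(w)=\sum_i\pi_iv_i\phi'(w^\top x_i)^2|x_i|^2$ and $\mathsf D=\operatorname{diag}(D(w_j))$. Let $\dot\Phi$ be the derivative of $\Phi$ along the vector field in (1). For a fixed $\bar D\in[0,\Lambda]$, put
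$$F(W)=(\mathsf D-\bar DI)\Phi^\top\alpha+2\dot\Phi^\top\alpha .$$
We prove Theorem 4.1 together with the following bound.

**Lemma B.1 (Second-layer norm).** Suppose also that $D(w)\ge D_-\ge1/\Lambda$ for all $w$. With the probability and for the steps in Theorem 4.1,
$$|b_k|^2\le y^\top K(\bar W(\eta^2k))^{-1}y+D_-^{-2}\sup_{t\le T}|F(\bar W(t))|^2+h^{0.1}.$$

### B.1 Step 1: One update

Call step $k$ *regular* if $\|W_k-\bar W(\eta^2k)\|_\circ\le\Lambda^{-C_1}$ and $|b_k|\le\Lambda^{C_2}$. Choose the absolute constant $C_1$ so that regularity implies $K\succeq(2\Lambda)^{-1}I$. We choose $C_2$ in Step 5.

We work up to the first irregular step. The notation $O^*(\cdot)$ hides an absolute power of $\Lambda$. By enlarging the constant in $m\ge\Lambda^C$, any fixed positive power of $h$ absorbs such a factor.

Let $\operatorname{sig}$ be the sigmoid, and put $\delta=h(\tilde y-\operatorname{sig}f(x_i))Pe_i$. Then $|\delta|\le h$, and the update is exactly
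$$\Delta b=\Phi^\top\delta,\qquad \Delta w_j=m^{-3/2}b_jJ_j^\top\delta .\tag{B.1}$$
Taylor expansion gives
$$\Delta\Phi_j=\varepsilon b_jJ_jJ_j^\top\delta+O^*(m^{-7/2}h^2b_j^2).\tag{B.2}$$
Hence $\Phi$, $K$, $\alpha$ and $q$ change by $O^*(\varepsilon h)$ in one step, and
$$\Delta\zeta=\delta+O^*(\varepsilon h),\qquad \Delta V=2\rho^\top\delta+O^*(h^2).\tag{B.3}$$
Conditionally on the past,
$$\mathbb E\delta=-hHK\zeta+O^*(h|\zeta|^2),\qquad \mathbb E\delta\delta^\top=h^2H+O^*(h^2|\zeta|^2).\tag{B.4}$$

### B.2 Step 2: Bounding the residual

Since $\operatorname{sig}'(y_i+u)\ge e^{-|u|}v_i$,
$$\rho_i\big(\operatorname{sig}(y_i+\rho_i)-p_i\big)\ge e^{-1}v_i\min(\rho_i^2,|\rho_i|).$$
As $|\rho|=O^*(1)$, we obtain $2\mathbb E\rho^\top\delta\le-\lambda_0hV$ for some $\lambda_0\le1$ with $1/\lambda_0=O^*(1)$.

Put $X=h^{-0.9}V$. By (B.3), $|\Delta X|\le1$, and so
$$\mathbb Ee^{\Delta X}\le1+\mathbb E\Delta X+\mathbb E(\Delta X)^2\le1-\lambda_0hX+O^*\big(h^{1.1}(1+X)\big).$$
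If $X\ge1$, this is at most $1-\lambda_0h/2$. If $X<1$, the next value of $e^X$ is at most $e^2$. By induction,
$$\mathbb E\big[e^{X_k};\text{ all earlier steps regular}\big]\le e^{X_0-\lambda_0hk/2}+\frac{2e^2}{\lambda_0h}.$$
There are at most $\Lambda m^3$ steps. Markov's inequality and a union bound show that, outside an event of probability $1/(2m)$,
$$V_k\le V_0+1\ \text{ for all }k,\qquad V_k\le h^{0.8}\ \text{ for }k\ge h^{-2}.\tag{B.5}$$
In the latter range, $|\zeta_k|+|\rho_k|=O^*(h^{0.4})$.

### B.3 Step 3: Averaging the oscillation

Divide time into windows of $\lceil h^{-2}\rceil$ steps. We claim that, outside a further event of probability $1/(2m)$, every complete window after the first satisfies
$$\sum\delta=0,\qquad \sum\delta\delta^\top=H,\qquad \sum\delta\zeta^\top=-\tfrac12H,\qquad \sum\delta\otimes\zeta\otimes\zeta=0,\tag{B.6}$$
each up to $O^*(h^{0.2})$.

The first relation follows by telescoping (B.3). In the other three sums, each term is $O^*(h^{1.4})$. Apply Azuma's inequality entrywise, stopping when regularity or (B.5) fails. Simultaneously in all windows, each sum is within $O^*(h^{0.3})$ of the sum of its conditional means.

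By (B.4), this proves the second and fourth relations. It also gives
$$\sum\delta\zeta^\top=-hHKS+O^*(h^{0.2}),\qquad S=\sum\zeta\zeta^\top,$$
with $K$ evaluated at the start of the window. Telescoping $\zeta\zeta^\top$ now yields
$$h(HKS+SKH)-H=O^*(h^{0.2}).$$
Put $Y=hK^{1/2}SK^{1/2}-\frac12I$ and $\tilde H=K^{1/2}HK^{1/2}$. Then $\tilde HY+Y\tilde H=O^*(h^{0.2})$. Since $\tilde H\succeq(2\Lambda^2)^{-1}I$, diagonalizing $\tilde H$ gives $Y=O^*(h^{0.2})$. Thus $hKS=\frac12I+O^*(h^{0.2})$, which proves the third relation.

### B.4 Step 4: The first layer

Freeze $\Phi$, $J_j$, $\alpha$, $q$ and $u:=\Phi^\top\alpha+q$ at the start of a window. Within the window,
$$b_k=u+\Phi^\top\zeta_k+O^*(\varepsilon/h),$$
and each $J_j$ changes by $O^*(m^{-3/2}/h)$. Since $\sum|\delta|=O(1/h)$, freezing costs $\varepsilon\,O^*(m^{-3/2}h^{-2})=\varepsilon\,O^*(h)$ here and in Step 5.

By (B.1), the change in $w_j$ over the window is therefore
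$$\varepsilon\sqrt m\,J_j^\top\Big(u_j\sum\delta+\sum\delta\zeta^\top\Phi_j\Big).$$
Now use (B.6) and $\sqrt m\,J_j^\top H\Phi_j=\frac12\nabla R(w_j)$. The change equals $-\frac\varepsilon4\nabla R(w_j)$, with error $\varepsilon\,O^*(h^{0.2})$ in $\|\cdot\|_\circ$.

A window advances $\eta^2k$ by $\varepsilon(1+O(h^2))$. The first window and any incomplete window move $W$ and $q$ by only $O^*(\varepsilon/h)$. The discrete Gronwall inequality and $e^{LT}\le\Lambda$ give
$$\|W_k-\bar W(\eta^2k)\|_\circ=O^*(h^{0.2}).\tag{B.7}$$

### B.5 Step 5: The second layer

We have $|q|^2=|b|^2-(\Phi b)^\top K^{-1}\Phi b$. Updating $b$ with $\Phi$ fixed leaves $q$ unchanged and turns $K^{-1}\Phi b$ into $\alpha+\zeta+\delta$. Differentiating in $\Phi$ then gives, for one step,
$$\Delta|q|^2=-2(\alpha+\zeta+\delta)^\top\Delta\Phi\,q+O^*(\varepsilon^2h^2).$$
By (B.2), the leading term over a window is
$$-2\varepsilon\sum_jq_j\sum_k(u_j+\Phi_j^\top\zeta_k)(\alpha+\zeta_k+\delta_k)^\top J_jJ_j^\top\delta_k .$$
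Apply (B.6), using $\sum|\zeta||\delta|^2=O^*(h^{0.4})$ and $\sum_j|q_j|(|u_j|+|\Phi_j|)=O^*(1)$. We also have
$$\operatorname{tr}(J_jJ_j^\top H)=D(w_j),\qquad \dot\Phi_j=-\tfrac12J_jJ_j^\top H\Phi_j,\qquad q^\top\Phi^\top\alpha=0 .$$
The change over a window is thus
$$\Delta|q|^2=\varepsilon\big[-q^\top\mathsf Dq-q^\top F+O^*(h^{0.2})\big].\tag{B.8}$$

The quantities $|F|$, $|\Phi^\top\alpha|$ and $V_0$ are at most $\Lambda^{C_0}$, with $C_0$ independent of $C_2$. Summing (B.8) gives
$$\max|q|^2\le2T\Lambda^{C_0}\max|q|+1 .$$
Also $|b|\le|\Phi^\top\alpha|+\sqrt V+|q|$. For a large enough $C_2$, these bounds, (B.5) and (B.7) rule out a first irregular step. This proves Theorem 4.1.

Under the hypothesis of Lemma B.1, the bracket in (B.8) is at most
$$-\tfrac12D_-|q|^2+\frac{|F|^2}{2D_-}+O^*(h^{0.2}).$$
Hence $|q|^2\le D_-^{-2}\sup|F|^2+O^*(h^{0.2})$. Moreover, $|b|^2=|q|^2+y^\top K^{-1}y+O^*(h^{0.4})$. By (B.7) and $\max_j|\bar w_j|\le\Lambda$, evaluating $F$ and $K$ at $\bar W$ costs $O^*(h^{0.2})$. This proves Lemma B.1. ∎

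### B.6 Proof of Proposition 4.2

Define regularity with $W_0$ in place of $\bar W$. With soft labels, $|\delta|\le h|\rho|$ and $\rho^\top\delta\le0$ at every step. Thus $W$ and $q$ move by $O^*(\varepsilon h|\rho|)$, and
$$\Delta V=2\rho^\top\delta+O^*(h^2|\rho|^2).$$
As in Step 2, $\mathbb E[V_k;\text{ earlier steps regular}]\le e^{-\lambda_0hk/2}V_0$.

Up to the first irregular step, we therefore have $\mathbb E\sum_kh|\rho_k|=O^*(1)$ and $\mathbb E\sum_{k\ge h^{-2}}V_k\le h^2$. With probability at least $1-h^{1/2}$, these sums are at most $h^{-0.6}$ and $h$.

On that event, $V_k\le V_0+1$, and the total movement of $W$ and $q$ is $O^*(\varepsilon h^{-0.6})\le1/m$. Every step is therefore regular. The stated bounds follow from $|b|^2=|q|^2+|\Phi^\top(\alpha+\zeta)|^2$. ∎

## Appendix C: Reduction to a Fixed Kernel

Assume Condition 1, and let $T=\eta^2\lfloor2\theta\eta^{-2}\log d\rfloor$. Constants $c,C>0$ may now depend on all fixed parameters and may change between lines. Sums over samples run over the $n$ unreflected points.

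By Fact A.1, Chebyshev's inequality and standard tail bounds, with probability tending to one,
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{d/n},\qquad \|U^\top(\hat\Sigma-\Sigma)U\|\le\frac{\log d}{\sqrt n},\qquad \frac1n\sum_ix_ix_i^\top\succeq cI,\tag{C.1}$$
$$|z_i|\le\log d,\qquad |\xi_i^\top\xi_{i'}/d-\mathbf 1_{i=i'}|\le d^{-1/3},\qquad |\omega_j|\le2\sqrt d .\tag{C.2}$$
We work on this event. Define
$$\mu_t=\mu_0e^{-\bar vt/4},\qquad A_t=d^{-1/2}e^{-t(\Sigma-\bar vI)/4},\qquad \hat A_t=d^{-1/2}e^{-t(\hat\Sigma-\bar vI)/4}.$$

### C.1 Step 1: Removing the sampling error

**Lemma C.1.** For all $t\le T$, $\|A_t^{-1}\hat A_t-I\|_F\le d^{-c}$.

*Proof.* For $\gamma\in\{0,\gamma_1,\dots,\gamma_r\}$, let $P_\gamma$ be the spectral projection of $\Sigma$ at $\bar v-\gamma$. Let $\hat P_\gamma$ be the projection for the corresponding eigenvalue cluster of $\hat\Sigma$. By Davis–Kahan, $\|\hat P_\gamma-P_\gamma\|\le C\sqrt{d/n}$.

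On the range of $P_\gamma$, $A_t$ equals $s_\gamma=d^{-1/2}e^{\gamma t/4}$. On the range of $\hat P_\gamma$, $\hat A_t$ equals $s_\gamma(1+O(T\sqrt{d/n}))$. Admissibility gives
$$n^{-1/2}d^c\le s_\gamma\le d^{-c}.$$

Expand $A_t^{-1}\hat A_t=\sum_{\gamma,\gamma'}s_\gamma^{-1}P_\gamma\hat P_{\gamma'}\hat A_t$. The diagonal terms sum to $I$, with Frobenius error $O(Td/\sqrt n)$. Each remaining term has rank at most $r$, so it suffices to bound its operator norm.

- If $\gamma=0$, the bound is $Cs_{\gamma'}d/\sqrt n$.
- If $\gamma'=0$, the bound is $C/(s_\gamma\sqrt n)$.
- Otherwise, let $e$ be a unit eigenvector of $\hat\Sigma$ in the range of $\hat P_{\gamma'}$, with eigenvalue $\hat\lambda$. Then $(\hat\lambda-\bar v+\gamma)P_\gamma e=P_\gamma(\hat\Sigma-\Sigma)e$. The vector $e$ is within $C\sqrt{d/n}$ of the range of $U$. So (C.1) gives $|P_\gamma e|\le C(n^{-1/2}\log d+d/n)$, and the bound is $C\log d/(s_\gamma\sqrt n)$.

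Since $\kappa>2$, all these errors are at most $d^{-c}$. ∎

We record two consequences. First, $\hat A_t^2=A_t(I+E)A_t$ with $\|E\|_F\le d^{-c}$. With (C.2), both $M=A_t$ and $M=\hat A_t$ satisfy
$$|(Mx_i)^\top(Mx_{i'})-\mathbf 1_{i=i'}|\le d^{-c}.\tag{C.3}$$

Second, in the variable $\omega=A_T^{-1}w$, the log density ratio of $\mathcal N(0,\hat A_T^2)$ to $\mathcal N(0,A_T^2)$ is
$$\tfrac12\omega^\top\big(I-(I+E)^{-1}\big)\omega-\tfrac12\log\det(I+E).$$
Its mean under either law is $O(\|E\|_F^2)$. Fact A.1 therefore gives the following.

**(C.4)** The density ratio is $1+o(1)$ outside a set of probability at most $e^{-d^c}$ under either law.

### C.2 Step 2: Conditioning of the kernel

**Lemma C.2.** Let $M$ satisfy (C.3), and put $G_\alpha(\omega)=\sum_i\alpha_i|\omega^\top Mx_i|$ for $\alpha\in\mathbb R^n$. Then
$$\|G_\alpha\|^2\ge c|\alpha|^2,\qquad \mathbb E\big[|\omega|^2|\nabla G_\alpha|^2\big]\le Cd\,\|G_\alpha\|^2 .$$

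*Proof.* Write $Mx_i=\nu_i\bar x_i$ with $|\bar x_i|=1$. Then
$$\|G_\alpha^{(l)}\|^2=\sigma_l^2\sum_{i,i'}\alpha_i\alpha_{i'}\nu_i\nu_{i'}(\bar x_i^\top\bar x_{i'})^l .$$
By (C.3) and Gershgorin's theorem, there is a fixed even $l_0$ such that this lies between $\sigma_l^2|\alpha|^2/3$ and $2\sigma_l^2|\alpha|^2$ for all $l\ge l_0$.

The term $l_0$ proves the first claim. Fact A.2 gives $\mathbb E|\nabla G_\alpha|^2\le l_0\|G_\alpha\|^2+2|\alpha|^2$. Finally, $\nabla G_\alpha$ depends only on $\omega/|\omega|$, so it is independent of $|\omega|$. ∎

Let $\mathsf m(M)$ be the least $L^2$ norm of a function $b(\omega)$ such that
$$\mathbb E\big[b(\omega)|\omega^\top Mx_i|\big]=g(z_i)\quad\text{for all }i\le n .$$
Lemma C.2 gives $\mathsf m(M)^2=O(n)$.

### C.3 Step 3: Applying the dynamics

**Lemma C.3.** With probability tending to one, the network at time $T$ fits the training logits up to $o(1)$ and satisfies
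$$f(x)=\frac1{\sqrt m}\sum_j\tilde b_j|\omega_j^\top\hat A_Tx|+O\Big(\frac{1+|x|}{d}\Big),\qquad |\tilde b|^2\le\mathsf m(\hat A_T)^2+o(n).$$

*Proof.* Call an error *negligible* if it can be made smaller than any prescribed power of $1/d$ by choosing $C_\mu$ and then $C_m$ large. Write $\mathrm{poly}$ for a power of $d$ independent of these two constants.

*The flow.* By A4, $\phi(u)\phi'(u)=u_++O(1)$, and $(\phi\phi')'$ is bounded. Pairing $x_i$ with $-x_i$ gives $\nabla R(w)=\hat\Sigma w+O(\sqrt d)$ and $L=O(1)$. Since $\hat\Sigma\succeq0$, variation of constants yields
$$\bar w_j(t)=\mu_t\hat A_t\omega_j+O(T\sqrt d),\qquad \mu_t\ge\mu_0/\mathrm{poly}.$$
For a training input $x$, the following therefore hold up to negligible errors:
$$\frac{\phi(\bar w_j^\top x)}{\mu_t}=(\omega_j^\top\hat A_tx)_+,\qquad \frac{\dot{\bar w}_j}{\mu_t}=-\tfrac14\hat A_t\hat\Sigma\omega_j,\qquad \phi'(\bar w_j^\top x)=\mathbf 1[\omega_j^\top\hat A_tx>0].$$
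The last relation excludes the event $|\omega_j^\top\hat A_tx|\le\mu_0^{-1/2}$, whose probability is negligible.

*Finite width.* Take $\bar D=\frac12\operatorname{tr}\hat\Sigma$. Uniformly in $t\le T$, up to negligible errors:

- $K/\mu_t^2$ is the $L^2(\omega)$ Gram matrix of the functions $(\omega^\top\hat A_tx)_+$.
- $\dot\Phi\dot\Phi^\top/\mu_t^2$ is the Gram matrix of their derivatives in the direction $\frac14\hat\Sigma\omega$.
- $\frac1m\sum_j(D(\bar w_j)-\bar D)^2$ is zero.

Indeed, given the data, each entry is an average of $m$ independent terms, whose means are identified by the preceding relations. Their variances and Lipschitz constants in $t$ are bounded by powers of $d$ independent of $C_m$. Chebyshev's inequality on a polynomial grid proves uniformity.

*The hypotheses.* By A4, $\mathcal S$ is contained in the sum of two spaces: the even vectors, and the evaluations of linear functions. The limiting Gram matrix is block diagonal for this decomposition, since $u_+=(|u|+u)/2$. Its even block is at least $cI$ by Lemma C.2. Its linear block is at least $I/\mathrm{poly}$ by (C.1).

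Hence $\mathcal S$ is the whole sum and contains $y$. Thus (H1) and (H2) hold with $\Lambda$ a power of $d$ independent of $C_m$. Also, $\phi'(u)+\phi'(-u)=1$ gives $D(w)\ge\frac14\operatorname{tr}\hat\Sigma\ge cd$.

*The norm.* The limiting dual vector is even. Therefore, up to negligible errors,
$$\mu_t^2\,y^\top K^{-1}y=4\,\mathsf m(\hat A_t)^2=O(n).$$
The second bound of Lemma C.2 gives $\mu_t^2|\dot\Phi^\top\alpha|^2=O(dn)$. Each coordinate of $\mu_t\Phi^\top\alpha$ is at most $\mathrm{poly}/\sqrt m$, so $\mu_t|(\mathsf D-\bar DI)\Phi^\top\alpha|$ is negligible. Since $\mu_t\ge\mu_T$, Lemma B.1 gives
$$\mu_T^2|b|^2\le4\,\mathsf m(\hat A_T)^2+O(n/d).$$

Take $\tilde b=\mu_Tb/2$. By Theorem 4.1, A4 and Cauchy–Schwarz, the even part of $f$ has the stated form. Its odd part is linear and negligible on the training set. By (C.1), the coefficient of that linear function is negligible. ∎

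### C.4 Step 4: Changing the feature law

Let $w\sim\mathcal N(0,A_T^2)$. For $b\in L^2(w)$, write
$$f_b(x)=\mathbb E_w\big[b(w)|w^\top x|\big].$$
Let $\mathsf P$ be the sum of the population and empirical laws of $x$. Define two operators into $L^2(\mathsf P)$ by
$$Sb=f_b,\qquad \hat S\tilde b=m^{-1/2}\sum_j\tilde b_j|\omega_j^\top\hat A_Tx| .$$

Given the data, $\hat S\hat S^*$ is an average of $m$ independent rank-one operators. Its Hilbert–Schmidt distance from its mean is negligible with probability tending to one. Apply (C.4) to that mean, bounding the exceptional set by Cauchy–Schwarz. This gives
$$\hat S\hat S^*\preceq(1+o(1))SS^*+n^{-2}I .$$

Now apply (C.4) in the opposite direction to the training Gram matrices, and absorb the additive error using Lemma C.2. This gives $\mathsf m(\hat A_T)^2\le(1+o(1))\,\mathsf m(A_T)^2$.

Fact A.4 and Lemma C.3 therefore provide $b\in L^2(w)$ with
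$$\|f-f_b\|_{L^2(\mathsf P)}=o_P(1),\qquad \|b\|^2\le\mathsf m(A_T)^2+o_P(n).\tag{C.5}$$

For soft-label SGD, take $T=0$ and use Proposition 4.2 in place of Theorem 4.1 and Lemma B.1. The same argument gives (C.5) uniformly over $k\ge h^{-2}$.

## Appendix D: The Limit of Nearly Minimal Interpolants

Write $A=A_T$ and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. By (C.5), both parts of Theorem 4.3 follow from the next lemma. The function $b$ may depend arbitrarily on the data and the run, which gives the uniformity in part 2.

**Lemma D.1.** If $\|b\|^2\le\mathsf m(A)^2+o_P(n)$ and $\|f_b-g\|_n=o_P(1)$, then $\mathbb E_x|f_b-g_\theta|=o_P(1)$.

### D.1 Step 1: Splitting the features

Let $d'=d-r$. Write $w=Uu+\nu\bar w$ and $\xi=\sqrt{d'}\,\chi\bar\xi$, where $\bar w$ and $\bar\xi$ are uniform unit vectors orthogonal to $U$.

The variables $u,\nu,\bar w,z,\chi,\bar\xi$ are independent. The coordinates $u_l$ are independent centered Gaussians with variances $s_l^2\asymp d^{-(1-\theta\gamma_l)}$. Every fixed power of $\nu$ or $\chi$, positive or negative, tends to $1$ in each finite moment.

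With $Z$ as in Fact A.3,
$$|w^\top x|=\sum_j\varphi_jQ_j(Z),\qquad \varphi_j=\nu\chi\,\psi_j\Big(\frac{u^\top z}{\nu\chi}\Big),\qquad \psi_j(s)=\mathbb E\big[|s+Z|Q_j(Z)\big].$$
Moreover, $\sum_j\varphi_j^2=(u^\top z)^2+\nu^2\chi^2$.

**High frequencies.** Let $\Psi_>$ be the part with $j>\kappa$, and let $k_>$ be its kernel. Put $f_b^>=\mathbb E_w[b\Psi_>]$ and $B=B_{\lceil\kappa\rceil}$, so that $n/B\to0$. Expanding $b$ in the harmonics of $\bar w$ and applying Cauchy–Schwarz in $(u,\nu)$ gives
$$\|f_b^>\|^2\le C\|b\|^2/B .\tag{D.1}$$
By Fact A.3,
$$k_>(x,x')=\sum_{j>\kappa}B_j^{-1}\,\mathbb E_{u,\nu}[\varphi_j\varphi_j']\sum_aY_{ja}(\bar\xi)Y_{ja}(\bar\xi'),$$
where $\varphi_j'$ is the coefficient at $x'$. Consequently,
$$\mathbb E_{\bar\xi'}k_>(x,x')=0,\qquad \mathbb E_{\bar\xi'}k_>(x,x')^2\le k_>(x,x)\,k_>(x',x')/B .\tag{D.2}$$

The norm of $|w^\top x|-|Z|$ in $L^2(w)$ tends to zero in every finite moment over $x$. Also $\psi_j(0)\to\sigma_j$. Hence, in every finite moment,
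$$k_>(x,x)\to\lambda:=\sum_{j>\kappa}\sigma_j^2>0 .\tag{D.3}$$

**Low frequencies.** We have $|\psi_j(0)|\le1$ and $|\psi_j'|\le1$. The second derivative $\psi_j''(s)$ equals $2Q_j(-s)$ times the density of $Z$ at $s$. That density is proportional to $(1-s^2/d')_+^{(d'-3)/2}$. So, for fixed $j$, each derivative of fixed positive order is bounded uniformly in large $d$.

For $j<\kappa$, Taylor-expand $\psi_j$ at $0$ with a remainder of fixed order $l_1$. Choose $l_1$ so that $l_1\min_l(1-\theta\gamma_l)>\kappa$. The remainder then contributes $o(n^{-1/2})$ in $L^2(w,x)$.

The other terms are bounded multiples of $u^\beta z^\beta(\nu\chi)^{1-|\beta|}Q_j(Z)$, where $|\beta|=\sum_l\beta_l$. Such a term has norm $O(d^{-\deg_\theta\beta/2})$. By admissibility, this is $o(n^{-1/2})$ unless $\deg_\theta\beta<\kappa$. Define
$$\mathcal L=\mathcal P_\theta\otimes\mathrm{span}\{\chi^{1-a}:0\le a<l_1\}\otimes\mathrm{span}\{Y_{ja}(\bar\xi):j<\kappa\}.$$
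Cauchy–Schwarz and Markov's inequality now give, uniformly over $\|b\|=O(\sqrt n)$,
$$f_b=f_b^{\mathcal L}+f_b^>+e_b,\qquad f_b^{\mathcal L}\in\mathcal L,\qquad \|e_b\|+\|e_b\|_n=o_P(1).\tag{D.4}$$

The space $\mathcal L$ has dimension $O(d^{\lfloor\kappa\rfloor})=o(n)$. Each of its three factors satisfies $\|\cdot\|_{L^4}\le C\|\cdot\|$:

- The first is a fixed finite-dimensional space.
- The second has the basis $\chi^{2-l_1}(\sqrt{2d'}(\chi-1))^a$. The joint moments of this basis converge to those of the powers of a standard Gaussian.
- The third is covered by Fact A.3.

This inequality tensorizes by Minkowski's inequality. With Hölder's inequality, we obtain
$$\|e\|_{L^4}\le C\|e\|\le C'\|e\|_{L^1}\qquad\text{for all }e\in\mathcal L .\tag{D.5}$$

### D.2 Step 2: An explicit interpolant

Since $g$ is even, $g_\theta$ is a combination of monomials in $\mathcal P_\theta$ of even total degree. For such a monomial, take
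$$b_\beta(w)=\prod_ls_l^{-\beta_l}\,\mathrm{He}_{\beta_l}(u_l/s_l).$$
Fact A.2 gives
$$f_{b_\beta}(x)=\sqrt{|\beta|!}\,\sigma_{|\beta|}\,z^\beta|Ax|^{1-|\beta|},\qquad \|b_\beta\|^2=O(d^{\deg_\theta\beta})=o(n).$$
Every fixed power of $|Ax|$ tends to $1$ in each finite moment. Thus some deterministic $b^{\rm low}$ satisfies $\|b^{\rm low}\|=o(\sqrt n)$ and $\|f_{b^{\rm low}}-g_\theta\|=o(1)$. By Markov's inequality, its empirical error is $o_P(1)$ as well.

Put $g_\perp=g-g_\theta$, which is orthogonal to $\mathcal L$ by independence. Define
$$b^{\rm high}=\lambda^{-1}\sum_ig_\perp(z_i)\,\Psi_>(\cdot\,;x_i).$$
Then $f_{b^{\rm high}}(x)=\lambda^{-1}\sum_ig_\perp(z_i)k_>(x,x_i)$.

By (D.2), this sum has second moment $O(n/B)=o(1)$ at a fresh input. The same bound holds for the off-diagonal terms at a training input. By (D.3), the diagonal term is $g_\perp(z_i)+o(1)$ in mean square. Therefore
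$$\|f_{b^{\rm high}}\|=o_P(1),\qquad \|f_{b^{\rm high}}-g_\perp\|_n=o_P(1).\tag{D.6}$$
It follows that
$$\|b^{\rm high}\|^2=\lambda^{-1}\sum_ig_\perp(z_i)f_{b^{\rm high}}(x_i)=\frac n\lambda\|g_\perp\|^2+o_P(n).\tag{D.7}$$

The sum $b^{\rm low}+b^{\rm high}$ has empirical error $o_P(1)$. By Lemma C.2, a correction of norm $o_P(\sqrt n)$ makes it interpolate exactly. Hence
$$\mathsf m(A)^2\le\|b^{\rm high}\|^2+o_P(n).\tag{D.8}$$

### D.3 Step 3: Identifying the limit

Let $b$ satisfy the hypotheses of Lemma D.1. Fact A.5 gives $\|f_b\|_{L^1}=O_P(1)$. By (D.1), (D.4) and (D.5), $\|f_b^{\mathcal L}\|=O_P(1)$.

Let $(e_a)$ be an orthonormal basis of $\mathcal L$. Each $g_\perp e_a$ has mean zero, and has bounded variance by (D.5). Therefore
$$\Big|\frac1n\sum_ig_\perp(z_i)f_b^{\mathcal L}(x_i)\Big|\le\|f_b^{\mathcal L}\|\cdot O_P\Big(\sqrt{\dim\mathcal L/n}\Big)=o_P(1).$$
Combining this with (D.4), the fit to $g$ and the law of large numbers gives
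$$\langle b,b^{\rm high}\rangle=\lambda^{-1}\sum_ig_\perp(z_i)f_b^>(x_i)=\frac n\lambda\|g_\perp\|^2+o_P(n).$$
Together with (D.7) and (D.8), this shows that $\|b-b^{\rm high}\|^2=o_P(n)$.

Thus $b-b^{\rm high}-b^{\rm low}$ has norm $o_P(\sqrt n)$, and the function it represents has empirical norm $o_P(1)$. By Fact A.5, that function has $L^1$ norm $o_P(1)$. Finally, $f_{b^{\rm high}}\to0$ by (D.6), and $f_{b^{\rm low}}\to g_\theta$. This proves Lemma D.1 and Theorem 4.3. ∎
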